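\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Rf}{R_{\mathrm{f}}}
\newcommand{\Rea}{R_{\mathrm{ea}}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\title{The Unassisted Quantum Rate-Distortion Function for Entanglement Fidelity, up to an Error Exponentially Small in the Min-Entropy}
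\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of qubits needed for lossy compression of a quantum source can be computed by convex optimization when shared entanglement is free. Without assistance, the known formula is a limit of nonconvex problems of unbounded size. We consider finite-dimensional memoryless sources under the per-letter entanglement fidelity distortion. We show that the unassisted rate-distortion function at distortion $D$ equals the value of an explicit single-letter convex program, up to an additive error of at most $\log_2(1+\min\{1,2\sqrt{D\lmax}\})$ qubits, where $\lmax$ is the largest eigenvalue of the source. The error never exceeds one qubit and is exponentially small in the min-entropy of the source. The converse rests on an operator inequality that holds at every block length. We also prove that, in this setting, unlimited entanglement saves at most one qubit per letter, and that this constant is optimal. Finally, we give reverse water-filling expressions for both the unassisted and the assisted function, with additive errors that vanish uniformly as the min-entropy grows.
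\end{abstract}

\section{Introduction}

A memoryless quantum source with density matrix $\rho$ can be stored faithfully in $S(\rho)$ qubits per letter~\cite{schumacher}. Quantum rate-distortion theory, initiated by Barnum~\cite{barnum}, asks for the least rate $R(D)$ that suffices if the letters only have to be recovered with average entanglement fidelity $1-D$. Datta, Hsieh and Wilde~\cite{dhw} showed that
\begin{equation}\label{eqn:regularized}
    R(D)=\lim_{k\to\infty}\frac1k\min_{\mathcal{N}}E_p\bigl((\mathcal{N}\otimes\mathrm{id})((\psi\psi^\dag)^{\otimes k})\bigr).
\end{equation}
Here $\psi$ purifies $\rho$, the channel $\mathcal{N}$ acts on $k$ letters with distortion at most $D$, and $E_p$ is the entanglement of purification.

Formula~\eqref{eqn:regularized} does not let us evaluate $R(D)$. Each term is a nonconvex problem of size exponential in $k$, and it only bounds the limit from above. The entanglement of purification is also now known to be nonadditive~\cite{krohn,khanian}. The search for a single-letter expression for $R(D)$ was singled out as an open problem in~\cite{wdhw}. Computational work has therefore concentrated on the entanglement-assisted function $\Rea(D)$, which is the value of one convex program. He, Saunderson and Fawzi~\cite{hsf} evaluated it for letters of up to nine qubits. Their main tool is a symmetry reduction, which confines the coherent part of an optimal state to a single block.

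In this paper we show that the same symmetry leads to the unassisted function. Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $\rho$, let $\lmax$ be the largest, and consider the convex program
\begin{equation}\label{eqn:intro}
    \Rf(D)= S(\rho)-\max_{0\le u_i\le\lambda_i}\Bigl\{-\sum_{i}u_i\log\frac{u_i}{\sum_j u_j}\;:\;\sum_i\sqrt{\lambda_i(\lambda_i-u_i)}\ge\sqrt{1-D}\Bigr\}.
\end{equation}
We prove that, for every finite-dimensional source and every $D\in[0,1]$,
\begin{equation}\label{eqn:intro-main}
    0\le \Rf(D)-R(D)\le\log\bigl(1+\min\{1,2\sqrt{D\lmax}\}\bigr).
\end{equation}
For example, if a letter has min-entropy at least $20$ bits, then~\eqref{eqn:intro} gives the limit~\eqref{eqn:regularized} to within $0.003$ qubits, whatever the dimension and the shape of the spectrum. The result is an approximation with a certified error. The error term cannot be removed, and for a single-qubit letter it is comparable to the rate itself.

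\paragraph{Related work}
The two standard lower bounds on $R(D)$ come from giving the parties a free resource. Free entanglement gives $\Rea(D)$~\cite{dhw}, for which algorithms appear in~\cite{hsf,chen}. Free classical communication gives a regularized entanglement of formation~\cite{wdhw}. The latter rate was found by Devetak and Berger~\cite{db} for the maximally mixed qubit, and recently by Dong et al.~\cite{dong} for all qubit sources and by Fang~\cite{fang} for maximally mixed sources of any dimension. Combined with time sharing, Fang's theorem already gives $R(D)=(1-D)\log n-O(n^{-1}\log n)$ for $\rho=\I/n$, which for that source has a smaller order of error than~\eqref{eqn:intro-main}. For general spectra neither free resource can give a vanishing error. We exhibit sources of arbitrarily large min-entropy on which both lower bounds fall short by nearly a full qubit (Remark~\ref{rem:both}).

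Our code is assembled from known parts. Diagonal filtering followed by Schumacher compression was used in~\cite{db}, and sending the outcome of the filter at the cost of a mutual information is a case of Winter's measurement compression~\cite{winter}. The new part is the converse. It controls a sum over subsets of letters through pairwise overlaps, a strategy that we take from the analysis of monogamy games by Tomamichel, Fehr, Kaniewski and Wehner~\cite{tfkw}. Farber and Gour~\cite{farber} have solved compression exactly at block length one, which does not bound the limit~\eqref{eqn:regularized} from below.

\paragraph{Contributions}
All results concern finite-dimensional memoryless sources and the entanglement fidelity distortion.
\begin{itemize}
    \item First, we prove~\eqref{eqn:intro-main} (Theorem~\ref{thm:main}). The lower bound holds for each individual code, of any block length.
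    \item Second, we show that $R(D)-\Rea(D)$ is at most one qubit, and that no smaller constant works (Theorem~\ref{thm:one-qubit}). The curves computed in~\cite{hsf}, once converted to qubits, are thus within one qubit of the unassisted ones.
    \item Third, we give closed forms for $R(D)$ and $\Rea(D)$, for $0<D<1$, whose errors tend to zero uniformly as $\lmax\to0$ (Theorem~\ref{thm:water}). If one letter is $\tau^{\otimes N}$ for a fixed mixed state $\tau$ with entropy $S$ and varentropy $V$, and $D\in(0,1)$ is fixed, they become
    \begin{equation*}
        R(D)=(1-D)\Bigl(NS-\frac VS\Bigr)+o(1),\qquad \Rea(D)=R(D)-\frac{h(D)}2+o(1),
    \end{equation*}
    where $h$ is the binary entropy (Corollary~\ref{cor:tensor}).
\end{itemize}

\subsection{Outline}
Section~\ref{sec:prelim} lists the facts that we use. Section~\ref{sec:problem} defines the problem and states the main theorem. Section~\ref{sec:symm} extracts a filter from an arbitrary code by symmetry, and Section~\ref{sec:coding} proves the theorem. Section~\ref{sec:explicit} derives the explicit expressions and compares the two rate-distortion functions. Section~\ref{sec:conc} records what remains open.

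\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
All spaces are finite-dimensional. We write $[n]=\{1,\ldots,n\}$, $\{e_i\}$ for the standard basis, $\I$ for the identity matrix, and $\preceq$ for the semidefinite order. The norm $\norm{\cdot}$ of an array is its Euclidean norm, and $\norm{\cdot}_1$ is the trace norm or the $\ell_1$ norm. From now on logarithms are natural, so one qubit is $\log2$. We use $S$, $H$ and $h$ for the von Neumann, Shannon and binary entropies, and $H(\cdot\,\|\,\cdot)$ for the Kullback--Leibler divergence. For a state $\sigma$ on systems $BR$, we write $S(R|B)_\sigma=S(\sigma)-S(\tr_R\sigma)$ and $I(B;R)_\sigma=S(\tr_B\sigma)-S(R|B)_\sigma$.

\subsection{Quantum information theory}

\begin{fact}[\cite{hansen,watrous}]\label{fact:log}
    If $0\prec X\preceq X'$, then $\log X\preceq\log X'$. If $X\succ0$ and $\sum_l Z_l^\dag Z_l=\I$, then $\sum_l Z_l^\dag(\log X)Z_l\preceq\log\bigl(\sum_l Z_l^\dag XZ_l\bigr)$.
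\end{fact}

\begin{fact}[Semidefinite duality, \cite{krs}]\label{fact:sdp}
    For $Q\succeq0$ on systems $MR$,
    \begin{equation*}
        \max\{\tr[YQ]:Y\succeq0,\ \tr_M Y=\I_R\}=\min\{\tr W: Q\preceq\I_M\otimes W\}.
    \end{equation*}
\end{fact}

\begin{fact}[\cite{watrous,wilde}]\label{fact:entropy}
    Let $\sigma=p\sigma_1+(1-p)\sigma_0$ be a mixture of two states on $BR$.
    \begin{enumerate}[label=(\roman*)]
        \item $0\le S(R|B)_\sigma-pS(R|B)_{\sigma_1}-(1-p)S(R|B)_{\sigma_0}\le h(p)$.
        \item If some measurement guesses the index of the state with error probability $\eta$, then the inequalities of Holevo and Fano give $S(\sigma)\ge pS(\sigma_1)+(1-p)S(\sigma_0)+h(p)-h(\eta)$.
    \end{enumerate}
\end{fact}

\begin{fact}\label{fact:coding}
    Let $\eta>0$.
    \begin{enumerate}[label=(\roman*)]
        \item \emph{(Uhlmann's theorem, see~\cite{wilde}.)} Suppose that a pure state on $AR$ and a state $\Omega$ on $A'R$ have marginals on $R$ within $\eta$ in trace norm. Then some channel from $A$ to $A'$ takes the pure state to within $2\sqrt\eta$ of $\Omega$.
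        \item \emph{(Schumacher compression~\cite{schumacher,wilde}.)} Let $v$ be a unit vector on $AR$ whose marginals have entropy $S$. The systems $A^k$ of $v^{\otimes k}$ can be encoded in dimension $\lceil e^{k(S+\eta)}\rceil$ and decoded, with trace norm error on $A^kR^k$ tending to zero as $k\to\infty$.
        \item \emph{(Soft covering~\cite{wyner,cuff}.)} Let $\lambda=pP_1+(1-p)P_0$ be a mixture of probability vectors, and put $\chi=H(\lambda)-pH(P_1)-(1-p)H(P_0)$. Draw $L=\lceil e^{k(\chi+\eta)}\rceil$ strings $f(l)\in\{0,1\}^k$ with independent Bernoulli$(p)$ entries. Then the expectation of $\norm{L^{-1}\sum_l\bigotimes_{t}P_{f_t(l)}-\lambda^{\otimes k}}_1$ tends to zero as $k\to\infty$.
    \end{enumerate}
\end{fact}

\section{Problem definition}\label{sec:problem}

Let $A$, $B$ and $R$ be copies of $\mathbb{C}^n$, serving as input, output and reference. After restricting to its support and discarding the trivial case of a pure source, we may take $\rho=\diag(\lambda)$ with $n\ge2$ and all $\lambda_i>0$. Its purification is $\psi=\sum_i\sqrt{\lambda_i}\,e_i\otimes e_i$.

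A \emph{code} of length $k$ and size $K$ consists of a channel $\mathcal{E}$ from $A^k$ to a system $M$ of dimension $K$ and a channel $\mathcal{D}$ from $M$ to $B^k$. Its \emph{rate} is $k^{-1}\log K$. Its \emph{average state} is
\begin{equation*}
    \sigma=\frac1k\sum_{t=1}^k\omega_{B_tR_t},\qquad\text{where}\quad\omega=(\mathcal{D}\mathcal{E}\otimes\mathrm{id})\bigl((\psi\psi^\dag)^{\otimes k}\bigr),
\end{equation*}
and its \emph{distortion} is $1-\psi^\dag\sigma\psi$. Note that $\tr_B\sigma=\rho$. The \emph{unassisted rate-distortion function} $R(D)$ is the infimum of the limiting rates of sequences of codes whose distortions have limit superior at most $D$.

If the encoder and the decoder may also share any entangled state, the corresponding rate of quantum communication is~\cite{dhw}
\begin{equation}\label{eqn:ea}
    \Rea(D)=\frac12\min\bigl\{I(B;R)_\sigma:\sigma\succeq0,\ \tr_B\sigma=\rho,\ \psi^\dag\sigma\psi\ge1-D\bigr\}.
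\end{equation}
In particular $\Rea(D)\le R(D)$. The function computed in~\cite{hsf} is $2\Rea(D)$.

\subsection{The filter problem}

For $f\in\mathbb{R}^n$ put $\E[f]=\sum_i\lambda_if_i$. Functions of vectors are taken entrywise. For $f\ge0$ put $\Ent(f)=\E[f\log f]-\E[f]\log\E[f]$, which is nonnegative. Let $s_i=-\log\lambda_i$.

A \emph{filter} is a vector $x\in[0,1]^n$. It describes a measurement with Kraus operators $\diag(x)$, for acceptance, and $\diag(\sqrt{1-x^2})$, for rejection. The acceptance probability and the spectra of the two conditional states are
\begin{equation*}
    p=\E[x^2],\qquad q_i=\frac{\lambda_ix_i^2}{p},\qquad r_i=\frac{\lambda_i(1-x_i^2)}{1-p}.
\end{equation*}
If $p\in\{0,1\}$, we set the undefined vector equal to $\lambda$. Direct calculation gives $pH(q)=\E[sx^2]-\Ent(x^2)$, and similarly for $r$. The mutual information between the eigenvalue index and the outcome is
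\begin{equation}\label{eqn:chi}
    \chi(x)\coloneqq S(\rho)-pH(q)-(1-p)H(r)=h(p)-\E[h(x^2)].
\end{equation}
We define the \emph{cost} of the filter by
\begin{equation}\label{eqn:cost}
    J(x)\coloneqq S(\rho)-(1-p)H(r)=\chi(x)+pH(q)=\E[sx^2]+\Ent(1-x^2),
\end{equation}
and put
\begin{equation*}
    \Rf(D)\coloneqq\min_{x\in\F_D}J(x),\qquad\F_D\coloneqq\bigl\{x\in[0,1]^n:\E[x]\ge\sqrt{1-D}\bigr\}.
\end{equation*}
The substitution $u_i=\lambda_i(1-x_i^2)$ turns this into the convex program~\eqref{eqn:intro}.

\begin{thm}\label{thm:main}
    Let $\rho$ be a finite-dimensional source with largest eigenvalue $\lmax$, let $D\in[0,1]$, and put $\delta(D)=\log(1+\min\{1,2\sqrt{D\lmax}\})$. For the entanglement fidelity distortion,
    \begin{equation*}
        \Rf(D)-\delta(D)\le R(D)\le\Rf(D).
    \end{equation*}
    Moreover, every code of any length with distortion at most $D$ has rate at least $\Rf(D)-\delta(D)$.
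\end{thm}

\section{Symmetry reduction}\label{sec:symm}

Let $\mathcal{G}$ be the group of matrices $g\otimes\overline g$ on $BR$, where $g$ is a diagonal unitary. This is the continuous version of the group used in~\cite[Section 4.2]{hsf}. The vectors fixed by $\mathcal{G}$ are the linear combinations of the $e_i\otimes e_i$. We write $\bar\sigma$ for the average of a state $\sigma$ under conjugation by $\mathcal{G}$. The next lemma finds a filter inside every feasible state.

\begin{lem}\label{lem:split}
    Let $D<1$, and let $\sigma$ be a state on $BR$ with $\tr_B\sigma=\rho$ and $\psi^\dag\sigma\psi\ge1-D$. Then there is a filter $x\in\F_D$, with associated $p\ge1-D$, $q$ and $r$, such that
    \begin{equation*}
        \bar\sigma=p\,vv^\dag+(1-p)\sigma_0 .
    \end{equation*}
    Here $v=\sum_iv_i\,e_i\otimes e_i$ with $\abs{v_i}^2=q_i$, and $\sigma_0$ is a state with $\tr_B\sigma_0=\diag(r)$.
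\end{lem}
\begin{proof}
    Averaging preserves the marginal $\rho$ and the number $F=\psi^\dag\sigma\psi>0$. Put $w=\bar\sigma\psi/\sqrt F$. The Cauchy--Schwarz inequality $\abs{y^\dag\bar\sigma\psi}^2\le F\,y^\dag\bar\sigma y$, valid for all $y$, says that $ww^\dag\preceq\bar\sigma$. The vector $w$ is fixed by $\mathcal{G}$, so $w=\sum_i\sqrt{\lambda_i}\,z_i\,e_i\otimes e_i$ for some $z\in\mathbb{C}^n$. Put $x=\abs z$. Then
    \begin{equation*}
        0\preceq\tr_B(\bar\sigma-ww^\dag)=\diag\bigl(\lambda(1-x^2)\bigr),
    \end{equation*}
    so $x\in[0,1]^n$. Also $\sqrt F=\psi^\dag w\le\E[x]$. Hence $x\in\F_D$ and $p\ge\E[x]^2\ge1-D$. Take $v=w/\sqrt p$, and let $\sigma_0$ be the normalization of $\bar\sigma-ww^\dag$. If $p=1$, this remainder is zero and we take $\sigma_0=\rho\otimes\rho$.
\end{proof}

\section{The coding theorem}\label{sec:coding}

Lemma~\ref{lem:split} suggests that any code transmits a fraction $p$ of the letters coherently and loses the others. The lemma only describes an average of one-letter marginals, however. The set of transmitted letters need not be well defined, and the decoder need not know it. Treating it as unknown loses $h(p)$ per letter, and we shall see that entanglement-assisted codes do profit from this freedom. We must show that unassisted codes gain almost nothing from it.

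\subsection{An overlap inequality}

Fix a unit vector $v=\sum_iv_i\,e_i\otimes e_i$, a strictly positive probability vector $r$, and $\zeta>0$. Define the positive definite matrix on $BR$
\begin{equation}\label{eqn:G}
    G=\alpha\,vv^\dag+\beta\,\I_B\otimes\diag(r),\qquad
    \alpha=\frac1{1+\varepsilon\zeta},\quad\beta=\frac1{1+\varepsilon/\zeta},\quad\varepsilon=\max_i\abs{v_i}.
\end{equation}
It plays the role that a backward test channel has in a classical converse. The point is that $\alpha$ and $\beta$ can both be close to one when $\varepsilon$ is small.

\begin{prop}\label{prop:overlap}
    Let $k\ge1$, and let $Y\succeq0$ on $MR^k$ satisfy $\tr_MY=\I$. For every linear map $Z$ from $M$ to $B^k$,
    \begin{equation}\label{eqn:overlap}
        \tr\bigl[(Z\otimes\I)Y(Z\otimes\I)^\dag\,G^{\otimes k}\bigr]\le\tr[Z^\dag Z].
    \end{equation}
\end{prop}
\begin{proof}
    By absorbing a diagonal unitary on each $B_t$ into $Z$, we may assume $v_i\ge0$. Write $Y=\sum_jy_jy_j^\dag$, where $y_j=\sum_{m,a}y(m,j|a)\,e_m\otimes e_a$ and $a\in[n]^k$. The hypothesis on $Y$ reads
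    \begin{equation}\label{eqn:orthonormal}
        \sum_{m,j}y(m,j|a)\,\overline{y(m,j|a')}=\delta_{aa'}.
    \end{equation}
    For a string $c$ indexed by any subset of $[k]$, put $v(c)=\prod_tv_{c_t}$ and $r(c)=\prod_tr_{c_t}$. On each fixed subset, $\sum_cv(c)^2=\sum_cr(c)=1$. A list of strings on disjoint subsets denotes the string obtained by merging them, with every entry in its own position.

    \emph{Step 1: expansion over subsets.} For $T\subseteq[k]$ put $c_T=\alpha^{\abs T}\beta^{k-\abs T}$. Expand $G^{\otimes k}$, choosing the first term of~\eqref{eqn:G} on $T$ and the second on $T^c$. The left side of~\eqref{eqn:overlap} becomes
    \begin{equation*}
        \sum_T\sum_j\sum_{a,\,b_{T^c}\in[n]^{T^c}}\Bigl|\sqrt{c_T}\sum_m\sum_{b_T\in[n]^T}Z(b,m)\,v(b_T)\sqrt{r(a)}\;y(m,j|b_T,a)\Bigr|^2,
    \end{equation*}
    where $b=(b_T,b_{T^c})$ and $Z(b,m)$ are the entries of $Z$. The square root of this sum is attained by pairing with some array $\phi_T(j,a,b_{T^c})$ that satisfies $\sum_T\norm{\phi_T}^2=1$. It therefore equals $\bigl|\sum_{b,m}Z(b,m)\sum_T\sqrt{c_T}f_T(b,m)\bigr|$, where
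    \begin{equation*}
        f_T(b,m)=\sum_j\sum_{a\in[n]^{T^c}}\phi_T(j,a,b_{T^c})\,v(b_T)\sqrt{r(a)}\;y(m,j|b_T,a).
    \end{equation*}
    By the Cauchy--Schwarz inequality, it suffices to prove $\norm{\sum_T\sqrt{c_T}f_T}\le1$.

    \emph{Step 2: different subsets are nearly orthogonal.} We claim that
    \begin{equation}\label{eqn:claim}
        \Bigl|\sum_{b,m}f_T(b,m)\overline{f_U(b,m)}\Bigr|\le\varepsilon^{\abs{T\setminus U}+\abs{U\setminus T}}\norm{\phi_T}\norm{\phi_U}\qquad\text{for all }T,U\subseteq[k].
    \end{equation}
    Split $b$ into its restrictions $b^0,b^1,b^2,b^3$ to $(T\cup U)^c$, $T\setminus U$, $U\setminus T$ and $T\cap U$, respectively. Let $(j,a)$ and $(j',a')$ be the summation indices in $f_T$ and $f_U$. Apart from the weights $v$, the string $b^1$ occurs only in the factor $y$ of $f_T$ and in the factor $\phi_U$ of $f_U$. Likewise $b^2$ occurs only in $\phi_T$ and in the factor $y$ of $f_U$. We group the factors accordingly. For $\xi=(m,j,a,j',a',b^0,b^3)$, put
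    \begin{align*}
        X(\xi)&=v(b^3)\sqrt{r(a)}\,\sum_{b^1}v(b^1)\,\overline{\phi_U(j',a',b^0,b^1)}\;y(m,j|b^1,b^3,a),\\
        X'(\xi)&=v(b^3)\sqrt{r(a')}\,\sum_{b^2}v(b^2)\,\phi_T(j,a,b^0,b^2)\;\overline{y(m,j'|b^2,b^3,a')}.
    \end{align*}
    The sum in~\eqref{eqn:claim} equals $\sum_\xi X(\xi)X'(\xi)$. To compute $\norm X^2$, sum first over $(m,j)$ and use~\eqref{eqn:orthonormal}. This gives
    \begin{equation*}
        \norm X^2=\Bigl(\sum_{b^3,a}v(b^3)^2r(a)\Bigr)\sum_{j',a',b^0,b^1}v(b^1)^2\,\abs{\phi_U(j',a',b^0,b^1)}^2\le\varepsilon^{2\abs{T\setminus U}}\norm{\phi_U}^2 .
    \end{equation*}
    Summing first over $(m,j')$ gives $\norm{X'}^2\le\varepsilon^{2\abs{U\setminus T}}\norm{\phi_T}^2$ in the same way. The Cauchy--Schwarz inequality now yields~\eqref{eqn:claim}.

    \emph{Step 3: a two-by-two matrix.} By~\eqref{eqn:claim},
    \begin{equation*}
        \Bigl\|\sum_T\sqrt{c_T}f_T\Bigr\|^2\le\sum_{T,U}(C^{\otimes k})_{TU}\norm{\phi_T}\norm{\phi_U},\qquad
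        C=\begin{pmatrix}\alpha&\varepsilon\sqrt{\alpha\beta}\\ \varepsilon\sqrt{\alpha\beta}&\beta\end{pmatrix}.
    \end{equation*}
    We have $C\succeq0$ because $\varepsilon\le1$. Since $1-\alpha=\varepsilon\zeta\alpha$ and $1-\beta=\varepsilon\beta/\zeta$, the matrix $\I-C$ has positive diagonal and zero determinant, so $C\preceq\I$. Hence $C^{\otimes k}\preceq\I$, and the last sum is at most $\sum_T\norm{\phi_T}^2=1$.
\end{proof}

\subsection{Converse}

Proposition~\ref{prop:overlap} holds for all $Y$ at once. Duality therefore turns it into an operator inequality, of which we can take the logarithm.

\begin{lem}\label{lem:converse}
    For every code of length $k$, size $K$ and average state $\sigma$, and every $G$ of the form~\eqref{eqn:G},
    \begin{equation*}
        \frac1k\log K\ge S(\rho)+\tr[\sigma\log G].
    \end{equation*}
\end{lem}
\begin{proof}
    Let $Z_l$ be Kraus operators of the decoder, so that $\sum_lZ_l^\dag Z_l=\I_M$, and put
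    \begin{equation*}
        Q=\sum_l(Z_l\otimes\I)^\dag G^{\otimes k}(Z_l\otimes\I)\succ0 .
    \end{equation*}
    Summing~\eqref{eqn:overlap} over $l$ gives $\tr[YQ]\le K$ whenever $Y\succeq0$ and $\tr_MY=\I$. By Fact~\ref{fact:sdp}, there is $W\succ0$ on $R^k$ with $Q\preceq\I_M\otimes W$ and $\tr W\le K$. Fact~\ref{fact:log} gives
    \begin{equation*}
        \sum_l(Z_l\otimes\I)^\dag\log(G^{\otimes k})(Z_l\otimes\I)\preceq\log Q\preceq\I_M\otimes\log W .
    \end{equation*}
    Take expectations in the state of $MR^k$ produced by the encoder, whose marginal on $R^k$ is $\rho^{\otimes k}$. As $\log(G^{\otimes k})$ is a sum of one-letter terms, we obtain
    \begin{equation*}
        k\tr[\sigma\log G]\le\tr[\rho^{\otimes k}\log W]\le-kS(\rho)+\log\tr W .
    \end{equation*}
    The second inequality is nonnegativity of the relative entropy of $\rho^{\otimes k}$ with respect to $W/\tr W$.
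\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
    Since $\Rf(1)=0$, we may assume $D<1$. Consider a code with distortion at most $D$, and apply Lemma~\ref{lem:split} to its average state $\sigma$. Form $G$ from the resulting vector $v$, any $\zeta>0$, and any strictly positive probability vector $r'$. This matrix commutes with $\mathcal{G}$, so
    \begin{equation*}
        \tr[\sigma\log G]=\tr[\bar\sigma\log G]=p\,v^\dag(\log G)v+(1-p)\tr[\sigma_0\log G].
    \end{equation*}
    We have $G\succeq\alpha vv^\dag+c\I$ for some $c>0$, and $G\succeq\beta\,\I\otimes\diag(r')$. Monotonicity of the logarithm gives
    \begin{equation*}
        v^\dag(\log G)v\ge\log\alpha,\qquad\tr[\sigma_0\log G]\ge\log\beta+\sum_ir_i\log r_i'.
    \end{equation*}
    Insert these in Lemma~\ref{lem:converse} and let $r'\to r$ along a line segment. By~\eqref{eqn:cost} and concavity of the logarithm,
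    \begin{align*}
        \frac1k\log K&\ge J(x)-p\log(1+\varepsilon\zeta)-(1-p)\log(1+\varepsilon/\zeta)\\
        &\ge\Rf(D)-\log\bigl(1+\varepsilon\,(p\zeta+(1-p)/\zeta)\bigr).
    \end{align*}
    The infimum of $p\zeta+(1-p)/\zeta$ over $\zeta>0$ is $2\sqrt{p(1-p)}$. Now $2\varepsilon\sqrt{p(1-p)}\le1$. Also $p\varepsilon^2=\max_i\lambda_ix_i^2\le\lmax$ and $1-p\le D$, so $2\varepsilon\sqrt{p(1-p)}\le2\sqrt{D\lmax}$. Hence the rate is at least $\Rf(D)-\delta(D)$.

    It follows that $R(D)\ge\Rf(D')-\delta(D')$ for every $D'\in(D,1]$. As $D'\downarrow D$, any limit point of minimizers over $\F_{D'}$ lies in $\F_D$. Since $J$ and $\delta$ are continuous, we conclude that $R(D)\ge\Rf(D)-\delta(D)$.
\end{proof}

\subsection{Achievability}

The code simulates the filter on every letter, tells the decoder which letters were accepted, and compresses those letters losslessly.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
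    The case $D=1$ is trivial. Let $D<1$, $x\in\F_D$ and $\eta>0$, so that $p>0$. Apply Fact~\ref{fact:coding}(iii) with $P_1=q$ and $P_0=r$. Put $k'=\lfloor kp-k^{2/3}\rfloor$, and call a binary string \emph{good} if it has at least $k'$ ones. A random string is good with probability tending to one. We can therefore fix, for each $k$, strings $f(1),\ldots,f(L)$ with $L=\lceil e^{k(\chi(x)+\eta)}\rceil$ such that both the covering error and the fraction of strings that are not good tend to zero.

    Let $\psi_1=\sum_i\sqrt{q_i}\,e_i\otimes e_i$ and $\psi_0=\sum_i\sqrt{r_i}\,e_i\otimes e_i$ on $AR$, and consider the state
    \begin{equation*}
        \Omega=\frac1L\sum_{l=1}^Le_le_l^\dag\otimes\bigotimes_{t=1}^k\psi_{f_t(l)}\psi_{f_t(l)}^\dag ,
    \end{equation*}
    in which the encoder holds $l$. Its marginal on $R^k$ is within $o(1)$ of $\rho^{\otimes k}$. By Fact~\ref{fact:coding}(i), the encoder can convert $\psi^{\otimes k}$ into $\Omega$ with error $o(1)$ by acting on $A^k$ alone. So it suffices to analyze the remaining steps on $\Omega$.

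    The encoder sends $l$. If $f(l)$ is good, the encoder takes the first $k'$ letters with $f_t(l)=1$, which are in the state $\psi_1^{\otimes k'}$, and sends them using Fact~\ref{fact:coding}(ii). Otherwise it sends a fixed state. The decoder returns the transmitted letters to their positions and fills all other positions with a fixed state. The limiting rate is at most $\chi(x)+pH(q)+2\eta=J(x)+2\eta$. Each transmitted letter has fidelity at least $\abs{\psi^\dag\psi_1}^2-o(1)=\E[x]^2/p-o(1)$, and the other fidelities are nonnegative. The average fidelity is thus at least $\E[x]^2-o(1)\ge1-D-o(1)$. Letting $\eta\to0$ gives $R(D)\le J(x)$.
\end{proof}

An error term depending on $\lmax$ is necessary in Theorem~\ref{thm:main}.

\begin{exmp}\label{exmp:spike}
    Fix $a\in(0,1)$. Let $\lambda_1=a$, let the other $n-1$ eigenvalues be equal, and take $D=1-a^2$. A decoder that always outputs $e_1$ has fidelity $a^2$, so $R(D)=0$. The filter $(1,0,\ldots,0)$ is feasible and costs $h(a)$. By~\eqref{eqn:cost}, an optimal filter therefore satisfies $\log(n-1)\sum_{i>1}\lambda_ix_i^2\le h(a)$. As $n\to\infty$ this sum tends to zero, and feasibility forces $x_1\to1$. Then
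    \begin{equation*}
        J(x)\ge-ax_1^2\log a+\Ent(1-x^2)\longrightarrow h(a).
    \end{equation*}
    Hence $\Rf(D)-R(D)\to h(\lmax)$. For $a=1/2$ this limit equals $\delta(D)=\log2$.
\end{exmp}

\section{Explicit expressions}\label{sec:explicit}

\subsection{The dual problem}

Every feasible filter bounds $R(D)$ from above. The following dual supplies certificates in the other direction, and shows that an optimal filter is determined by two scalars.

\begin{prop}\label{prop:dual}
    For $0<D<1$,
    \begin{equation}\label{eqn:dual}
        \Rf(D)=\max_{r'}\Bigl\{\frac{1-D}{\E[1/\ell]}-H(\lambda\,\|\,r')\Bigr\},\qquad\ell_i=-\log r'_i,
    \end{equation}
    where $r'$ ranges over strictly positive probability vectors. An optimal filter lies in $(0,1)^n$ and, for some $\theta>0$, satisfies
    \begin{equation}\label{eqn:kkt}
        \frac{\theta}{x_i}+\log(1-x_i^2)=s_i+\log(1-p)\qquad\text{for all }i.
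    \end{equation}
\end{prop}
\begin{proof}
    Put $u=\lambda(1-x^2)$ and $\hat H(u)=-\sum_iu_i\log(u_i/\sum_ju_j)$, so that $J(x)=S(\rho)-\hat H(u)$. Gibbs' inequality gives $\hat H(u)\le\sum_iu_i\ell_i$. With the Cauchy--Schwarz inequality, this shows that every $x\in\F_D$ satisfies
    \begin{equation}\label{eqn:weak}
        J(x)+H(\lambda\,\|\,r')\ge\E[\ell x^2]\ge\frac{\E[x]^2}{\E[1/\ell]}\ge\frac{1-D}{\E[1/\ell]} .
    \end{equation}

    Both $\hat H$ and $c(u)=\sum_i\sqrt{\lambda_i(\lambda_i-u_i)}$ are concave, and $u=0$ satisfies the constraint in~\eqref{eqn:intro} strictly. So there is a multiplier $\theta\ge0$ such that an optimal $u$ maximizes $\hat H+2\theta c$ over the box $0\le u\le\lambda$. Since $\hat H(u)\le\sum_iu_is_i$, the only maximizer for $\theta=0$ is $u=\lambda$, which is infeasible. Hence $\theta>0$ and $c(u)=\sqrt{1-D}$, and in particular $u\ne0$.

    The partial derivative of $\hat H+2\theta c$ in $u_i$ is $-\log r_i-\theta/x_i$. It is $+\infty$ at $u_i=0$ and $-\infty$ at $u_i=\lambda_i$. The maximizer is therefore interior and satisfies $-\log r_i=\theta/x_i$, which is~\eqref{eqn:kkt}. With $r'=r$, all three inequalities in~\eqref{eqn:weak} are then equalities.
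\end{proof}

The left side of~\eqref{eqn:kkt} decreases strictly in $x_i$, so $\theta$ and $p$ determine the filter. Choosing $r'=\lambda$ in~\eqref{eqn:dual} gives the simple bound $R(D)\ge(1-D)/\E[1/s]-\delta(D)$. The constant filter gives the time-sharing bound $R(D)\le(1-D)\E[s]$. Thus the harmonic and the arithmetic mean of the surprisal $s$ control the rate from the two sides.

\subsection{Entanglement assistance}

For a filter $x$, define
\begin{equation*}
    \gamma(x)\coloneqq h(\E[x^2])-\tfrac12\E[h(x^2)]=\tfrac12\bigl(h(p)+\chi(x)\bigr)\in[0,\log2].
\end{equation*}
By~\eqref{eqn:chi} and~\eqref{eqn:cost},
\begin{equation}\label{eqn:assisted-cost}
    2\bigl(J(x)-\gamma(x)\bigr)=S(\rho)+pH(q)-(1-p)H(r)-h(p).
\end{equation}

\begin{prop}\label{prop:ea}
    For $D<1$ we have $\Rea(D)\ge\min_{\F_D}(J-\gamma)$. If moreover $\lmax\le1/2$, then $\Rea(D)\le\min_{\F_D}(J-\gamma)+h(\lmax)/2$.
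\end{prop}
\begin{proof}
    Let $\sigma$ be feasible in~\eqref{eqn:ea}, and apply Lemma~\ref{lem:split}. Conditional entropy is concave and invariant under local unitaries, and $S(R|B)_{\sigma_0}\le H(r)$. With Fact~\ref{fact:entropy}(i), this gives
    \begin{equation*}
        S(R|B)_\sigma\le S(R|B)_{\bar\sigma}\le-pH(q)+(1-p)H(r)+h(p).
    \end{equation*}
    The lower bound follows from~\eqref{eqn:assisted-cost}.

    Conversely, given $x\in\F_D$, put $v=\sum_i\sqrt{q_i}\,e_i\otimes e_i$ and $\sigma=p\,vv^\dag+(1-p)\diag(q)\otimes\diag(r)$. This state is feasible, and $I(B;R)_\sigma=S(\rho)+H(q)-S(\sigma)$. The measurement $\{vv^\dag,\I-vv^\dag\}$ tells its two components apart with error probability $(1-p)\sum_iq_i^2r_i\le\lmax\le1/2$. Fact~\ref{fact:entropy}(ii) gives
    \begin{equation*}
        S(\sigma)\ge(1-p)\bigl(H(q)+H(r)\bigr)+h(p)-h(\lmax),
    \end{equation*}
    and the upper bound again follows from~\eqref{eqn:assisted-cost}.
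\end{proof}

\subsection{Reverse water-filling}

For $0<D<1$, define the \emph{water-filling filter}
\begin{equation}\label{eqn:water}
    \hat x_i=\min\Bigl\{1,\frac{\theta}{s_i}\Bigr\},\qquad\text{where $\theta>0$ is the unique solution of }\E[\hat x]=\sqrt{1-D}.
\end{equation}

\begin{thm}\label{thm:water}
    Let $0<D<1$, and suppose that the min-entropy $\mu=-\log\lmax$ is at least $2$. Then
    \begin{align*}
        R(D)&=\E[s\hat x^2]+\Ent(1-\hat x^2)+O(\mu^{-1}\log^2\mu),\\
        R(D)-\Rea(D)&=h(\E[\hat x^2])-\tfrac12\E[h(\hat x^2)]+O(\mu^{-1}\log^2\mu),
    \end{align*}
    where the implied constants do not depend on $n$, $\rho$ or $D$.
\end{thm}
\begin{proof}
    Let $x\in\F_D$ and $t=\E\abs{x^2-\hat x^2}\in[0,1]$. For each $i$, either $s_i\hat x_i=\theta$, or else $s_i\hat x_i<\theta$ and $x_i\le\hat x_i=1$. Hence $\E[s\hat x(x-\hat x)]\ge\theta\,\E[x-\hat x]\ge0$. Since $s_i\ge\mu$ and $t\le2\E\abs{x-\hat x}$,
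    \begin{equation*}
        \E[sx^2]-\E[s\hat x^2]=\E[s(x-\hat x)^2]+2\E[s\hat x(x-\hat x)]\ge\frac{\mu t^2}4 .
    \end{equation*}

    The function $-y\log y$ on $[0,1]$ is concave, vanishes at zero, and has derivative at least $-1$. It therefore has the modulus of continuity $\varpi(t)=t\log(e/t)$, which is concave and increasing on $[0,1]$. By Jensen's inequality,
    \begin{equation*}
        \abs{\Ent(1-x^2)-\Ent(1-\hat x^2)}\le2\varpi(t),\qquad\abs{\gamma(x)-\gamma(\hat x)}\le3\varpi(t).
    \end{equation*}
    The tangent line at $1/\mu$ gives $\varpi(t)\le t\log\mu+1/\mu$. Thus $\hat x$ minimizes both $J$ and $J-\gamma$ over $\F_D$ up to an error of at most
    \begin{equation*}
        \max_{t\ge0}\Bigl\{5t\log\mu+\frac5\mu-\frac{\mu t^2}4\Bigr\}=\frac{25\log^2\mu+5}{\mu}.
    \end{equation*}
    Now apply Theorem~\ref{thm:main} and Proposition~\ref{prop:ea}, whose errors are $O(e^{-\mu/2})$.
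\end{proof}

We can now determine the largest possible benefit of entanglement.

\begin{thm}\label{thm:one-qubit}
    For every finite-dimensional source and every $D\in[0,1]$, the entanglement fidelity rate-distortion functions satisfy $0\le R(D)-\Rea(D)\le\log2$. The supremum of this difference over all sources and distortions is exactly $\log2$.
\end{thm}
\begin{proof}
    Both functions vanish at $D=1$. For $D<1$, Theorem~\ref{thm:main} and Proposition~\ref{prop:ea} give
    \begin{equation*}
        R(D)\le\min_{\F_D}J\le\min_{\F_D}(J-\gamma)+\log2\le\Rea(D)+\log2 .
    \end{equation*}
    For sharpness, let $\rho$ have $m$ eigenvalues equal to $1/(2m)$ and $2^m$ eigenvalues equal to $2^{-m-1}$, and let $D=3/4$. Each group has total weight $1/2$, so the two values of $\hat x$ sum to one. Their ratio is $\log(2m)/\log(2^{m+1})$, which tends to zero as $m\to\infty$. The values therefore tend to $1$ and $0$, and $\gamma(\hat x)\to\log2$. Since $\mu\to\infty$, Theorem~\ref{thm:water} gives $R(D)-\Rea(D)\to\log2$.
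\end{proof}

\begin{rem}\label{rem:both}
    With free classical communication, the index $l$ in our code costs nothing, and the rate $J(\hat x)-\chi(\hat x)$ is achievable. For the sources in the last proof, $\chi(\hat x)\to\log2$. So on these sources the classically assisted rate also lies at least $\log2-o(1)$ below $R(D)$, while the error in Theorem~\ref{thm:main} tends to zero.
\end{rem}

\subsection{Multi-qubit letters}

In the next result one letter consists of $N$ subsystems, and fidelity is measured on the whole letter. The block length $k$ tends to infinity for each fixed $N$.

\begin{cor}\label{cor:tensor}
    Fix $D\in(0,1)$ and a state $\tau$ that is not pure. Put $S=S(\tau)$ and $V=\tr[\tau\log^2\tau]-S^2$. For the source $\rho=\tau^{\otimes N}$, as $N\to\infty$,
    \begin{equation*}
        R(D)=(1-D)\Bigl(NS-\frac VS\Bigr)+o(1),\qquad\Rea(D)=R(D)-\frac{h(D)}2+o(1).
    \end{equation*}
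\end{cor}
\begin{proof}
    Under $\lambda$, the surprisal $s$ is a sum of $N$ independent, identically distributed variables with values in an interval $[a,b]$, where $a>0$. Its mean is $m=NS$, its variance is $NV$, and $\mu\ge Na$. We have
    \begin{equation*}
        \E[1/s]=\frac1m+\frac1{m^2}\E\Bigl[\frac{(s-m)^2}s\Bigr],\qquad
        \Bigl|\E\Bigl[\frac{(s-m)^2}s\Bigr]-\frac VS\Bigr|\le\frac{\E\abs{s-m}^3}{mNa}=O(N^{-1/2}).
    \end{equation*}
    Hence $1/\E[1/s]=m-V/S+o(1)$.

    Fix $c$ with $\sqrt{1-D}<c<1$. Since $\E[\min\{1,cm/s\}]\to c$, the level in~\eqref{eqn:water} satisfies $\theta<cm$ for large $N$. By Hoeffding's inequality, the event $s<\theta$ has exponentially small probability. As $\theta/s\le b/a$, it follows that
    \begin{equation*}
        \sqrt{1-D}=\theta\,\E[1/s]+o(1/N),\qquad\E[s\hat x^2]=\theta^2\,\E[1/s]+o(1)=\frac{1-D}{\E[1/s]}+o(1).
    \end{equation*}
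    In particular $\hat x\to\sqrt{1-D}$ in probability. Bounded convergence gives $\Ent(1-\hat x^2)\to0$ and $\gamma(\hat x)\to h(D)/2$. Theorem~\ref{thm:water} completes the proof.
\end{proof}

\begin{rem}
    The classical counterpart is Erokhin's function~\cite{erokhin}, in which $D$ is the probability that the letter is reproduced incorrectly. For $N$-fold product letters with $V>0$, it lies below the time-sharing value $(1-D)NS$ by a term of order $\sqrt N$~\cite{kpv}. Corollary~\ref{cor:tensor} shows that there is no such term in the quantum problem, where the gain over time sharing converges to the constant $(1-D)V/S$. The reason is that a sharp cutoff in the surprisal, accepting with probability $p$, has $\E[x]^2=p^2$. A nearly constant filter has $\E[x]^2\approx p$.
\end{rem}

\section{Concluding remarks}\label{sec:conc}

For the entanglement fidelity distortion, we have determined the unassisted quantum rate-distortion function of every finite-dimensional memoryless source up to an error that is at most one qubit and is exponentially small in the min-entropy. To this accuracy, it is optimal to filter the letters, describe the accepted set, and compress the accepted letters losslessly.

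We have not obtained an exact formula at a fixed dimension, and the exact curve for a qubit source remains open. The optimal dependence of the error on $\lmax$ is open as well. The worst-case value of $\Rf-R$ lies between $h(\lmax)$, by Example~\ref{exmp:spike}, and $\log(1+2\sqrt{\lmax})$.

Lemma~\ref{lem:converse} makes no reference to the distortion measure. It would be useful to find other distortion matrices whose optimal states split into a few nearly distinguishable components, since an analogue of Proposition~\ref{prop:overlap} could then control the regularization for those problems too.

\begin{thebibliography}{99}
\bibitem{schumacher} B.~Schumacher. Quantum coding. \emph{Physical Review A} 51 (1995), 2738--2747.
\bibitem{barnum} H.~Barnum. Quantum rate-distortion coding. \emph{Physical Review A} 62 (2000), 042309.
\bibitem{dhw} N.~Datta, M.-H.~Hsieh and M.~M.~Wilde. Quantum rate distortion, reverse Shannon theorems, and source-channel separation. \emph{IEEE Transactions on Information Theory} 59 (2013), 615--630.
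\bibitem{krohn} A.~Krohn-Grimberghe. The entanglement of purification is not additive. arXiv:2609.29539 (2026).
\bibitem{khanian} Z.~Baghali Khanian and A.-R.~Negari. Entanglement of purification for Werner states: canonical purification and nonadditivity. arXiv:2610.03630 (2026).
\bibitem{wdhw} M.~M.~Wilde, N.~Datta, M.-H.~Hsieh and A.~Winter. Quantum rate-distortion coding with auxiliary resources. \emph{IEEE Transactions on Information Theory} 59 (2013), 6755--6773.
\bibitem{hsf} K.~He, J.~Saunderson and H.~Fawzi. Efficient computation of the quantum rate-distortion function. \emph{Quantum} 8 (2024). arXiv:2309.15919.
\bibitem{chen} L.~Chen, D.~Yuan, W.~Zhang, H.~Wu and H.~Wu. An efficient alternating minimization algorithm for computing quantum rate-distortion function. arXiv:2507.19920 (2025).
\bibitem{db} I.~Devetak and T.~Berger. Quantum rate-distortion theory for memoryless sources. \emph{IEEE Transactions on Information Theory} 48 (2002), 1580--1589.
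\bibitem{dong} D.-D.~Dong, X.-K.~Song, L.~Ye, G.~Adesso and D.~Wang. Entanglement cost of an arbitrary state of two qubits. arXiv:2611.40180 (2026).
\bibitem{fang} K.~Fang. Entanglement cost of quantum depolarization. arXiv:2610.00187 (2026), version of December 2026.
\bibitem{winter} A.~Winter. ``Extrinsic'' and ``intrinsic'' data in quantum measurements: asymptotic convex decomposition of positive operator valued measures. \emph{Communications in Mathematical Physics} 244 (2004), 157--185.
\bibitem{tfkw} M.~Tomamichel, S.~Fehr, J.~Kaniewski and S.~Wehner. A monogamy-of-entanglement game with applications to device-independent quantum cryptography. \emph{New Journal of Physics} 15 (2013), 103002.
\bibitem{farber} O.~Farber and G.~Gour. Classical communication helps single-shot quantum compression. arXiv:2610.14785 (2026).
\bibitem{hansen} F.~Hansen and G.~K.~Pedersen. Jensen's operator inequality. \emph{Bulletin of the London Mathematical Society} 35 (2003), 553--564.
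\bibitem{watrous} J.~Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.
\bibitem{krs} R.~K\"onig, R.~Renner and C.~Schaffner. The operational meaning of min- and max-entropy. \emph{IEEE Transactions on Information Theory} 55 (2009), 4337--4347.
\bibitem{wilde} M.~M.~Wilde. \emph{Quantum Information Theory}, 2nd edition. Cambridge University Press, 2017.
\bibitem{wyner} A.~D.~Wyner. The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory} 21 (1975), 163--179.
\bibitem{cuff} P.~Cuff. Distributed channel synthesis. \emph{IEEE Transactions on Information Theory} 59 (2013), 7071--7096.
\bibitem{erokhin} V.~Erokhin. $\varepsilon$-entropy of a discrete random variable. \emph{Theory of Probability and its Applications} 3 (1958), 97--100.
\bibitem{kpv} V.~Kostina, Y.~Polyanskiy and S.~Verd\'u. Variable-length compression allowing errors. \emph{IEEE Transactions on Information Theory} 61 (2015), 4316--4330.
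\end{thebibliography}

\end{document}
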